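# Minimum-Order Online Linearly Constrained Kalman Filter For Linear Discrete State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear discrete state-space (LDSS) models, Chaumette and Vincent showed that the linearly constrained least mean squares filter obeys a Kalman recursion when the constraints come from constraints on the successive gains. We consider arbitrary consistent constraints $L_k\Lambda_k=\Gamma_k$ on a finite horizon and determine the exact number of states needed by an online recursion, that is, one which does not use future noise covariances. A linear filter attains this number under their uncorrelation and invertibility conditions. No continuous online filter that is exact for all positive definite white noise covariances has fewer states. When the constraints prescribe the response to fixed test signals, we give a Riccati recursion and a covariance-free formula for the minimum order. In that case, constrained online linear filters of lower order cannot stay within a constant factor of the optimal mean squared error, uniformly in the covariances.

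## 1 Introduction

We study the LDSS model
$$x_k=F_{k-1}x_{k-1}+w_{k-1},\qquad y_k=H_kx_k+v_k,\qquad 1\le k\le n,\tag{1}$$
with state $x_k\in\mathbb C^{P_k}$, measurement $y_k\in\mathbb C^{N_k}$, and zero-mean noises and initial state. A linear filter is a sequence of estimates $\hat x_k=L_k\bar y_k$, where $\bar y_k$ stacks $y_1,\dots,y_k$. Under suitable uncorrelation conditions, the best one is the Kalman filter (KF), whose predictor/corrector format is
$$\hat x_k=F_{k-1}\hat x_{k-1}+K_k(y_k-H_kF_{k-1}\hat x_{k-1}).\tag{2}$$
To gain robustness against modelling errors, one may minimize the mean squared error (MSE) subject to
$$L_k\Lambda_k=\Gamma_k,\qquad 1\le k\le n.\tag{3}$$
The solution $L_k^b$ is the linearly constrained linear least mean squares filter (LCLLMSF). Chaumette and Vincent [1] proved that it has the format (2), with $K_k\Delta_k=T_k$, when
$$\Lambda_k=\begin{bmatrix}\Lambda_{k-1}&0\\H_kF_{k-1}\Gamma_{k-1}&\Delta_k\end{bmatrix},\qquad \Gamma_k=[F_{k-1}\Gamma_{k-1}\ \ T_k].\tag{4}$$
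This is the linearly constrained KF (LCKF). They also argued that (4) is the most general family compatible with (2).

Later work applied the LCKF to general mismatched models [2], related it there to the gain-constrained KF [3] (see also [4]), and treated singular measurement covariances [5]. Unknown-input filters are a closely related case, whose global optimality is known [6,7,8]. Some constraints outside (4), such as the rejection of constant biases, are classically handled by enlarging the state [9,10]. Li [11] studied when the unconstrained filter is recursive under general noise correlations. To our knowledge, the memory required by general constraints (3) has not been determined.

This paper determines it for online filters, whose coefficients at time $k$ do not depend on later noise covariances. The KF and the LCKF are online. Our results are the following.

- For constraints given by fixed test signals, which include (4), the LCLLMSF obeys an explicit Riccati recursion (Theorem 1). This step combines state augmentation with minimal trellis realizations [12,13].
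- For every consistent family (3), we find the minimum order $\mu_j$ of an online recursion at each time $j$ (Theorem 2).
- We characterize the families for which (2) holds on an open set of white noise covariances (Theorem 3). This gives a precise form to the converse in [1].
- For fixed test signals, $\mu_j$ has a covariance-free formula. A constrained online linear filter with even one state fewer loses an unbounded factor in MSE (Theorem 4).
- For $q$ persistent test signals and invertible dynamics of dimension $P$, the order is $P+q$ away from the ends of the horizon. For almost all white noise covariances, knowing them in advance does not lower it (Theorem 5).

The lower bounds range over time-varying covariances and allow $w_{k-1}$ and $v_k$ to be correlated, as in the standard model [1, (17)].

Sections 2 and 3 fix the model and collect the required facts on linear filters. Section 4 derives the recursion and treats the general case. Section 5 proves the covariance-free formula and the MSE bounds, and Section 6 gives an example.

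## 2 Notations and signal model

We write $(a;b)$ for vertical stacking, $^H$ for the conjugate transpose, and $C_a$, $C_{a,b}$ for covariance and cross-covariance matrices. Random vectors are jointly proper with finite second moments, and $P_k,N_k\ge1$. The MSE is the trace of the error covariance. The constraints (3) are always assumed *consistent*, that is, $\ker\Lambda_k\subset\ker\Gamma_k$. A filter satisfying them is *feasible*.

### 2.1 Equivalent linear model

We absorb $F_0x_0$ into $w_0$, so that $F_0=0$. Then (1) reads
$$z_k=A_kx_{k-1}+u_k,\tag{5}$$
where
$$z_k=(x_k;y_k),\qquad A_k=(F_{k-1};H_kF_{k-1}),\qquad u_k=(w_{k-1};H_kw_{k-1}+v_k).$$
A model is *admissible* if $C_{\bar y_n}$ is invertible and $C_{u_k,\bar y_{k-1}}=0$ for $k\ge2$. These are the assumptions of [1].

A model is *standard* if the $u_k$ are mutually uncorrelated, with covariances $\Sigma_k>0$. Standard models are admissible, and every sequence $\Sigma_k>0$ occurs. We write $\Sigma$ for the block diagonal matrix of the $\Sigma_k$, truncated as the context requires. "Almost every" refers to Lebesgue measure on these matrices.

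Let $\mathcal U_k=\prod_{l\le k}\mathbb C^{P_l+N_l}$. Equation (5) defines a linear bijection $\tau:\bar z_k\mapsto\bar u_k$ of $\mathcal U_k$. We use the following conventions.

- For $j<k$, the space $\mathcal U_j$ is embedded in $\mathcal U_k$ by padding with zeros.
- $\pi_J$ sets to zero the blocks whose time index is not in $J$.
- $[b]_k$ has $b=(b^x;b^y)$ in block $k$ and zeros elsewhere.
- $\iota\bar y_k=((0;y_1);\dots;(0;y_k))$. This is the image under $\tau$ of the trajectory with measurements $\bar y_k$ and zero states.

### 2.2 Recursive filters

A recursive filter of orders $r_1,r_2,\dots$ has the form
$$s_k=f_k(s_{k-1},y_k)\in\mathbb C^{r_k},\qquad \hat x_k=g_k(s_{k-1},y_k),$$
with $r_0=0$ and $f_k$ continuous. It is *linear* if all $f_k,g_k$ are linear. It *computes the LCLLMSF* if $\hat x_k=L_k^b\bar y_k$ for all data and all $k$.

The maps may depend on all the system matrices and constraints. The filter is *online* if $f_k,g_k$ depend on the noise statistics only through $C_{\bar u_k}$. The order counts the data-dependent memory, not the work needed to obtain the coefficients.

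## 3 Background on linear filters

### 3.1 Linearly constrained least mean squares estimator

Let $C_y$ be invertible. Among the estimators $Ly$ of $x$ with $L\Lambda=\Gamma$, exactly one has the least MSE, and it also has the least error covariance. It is characterized by
$$C_{Ly-x,\ \omega y}=0\quad\text{for every row vector }\omega\text{ with }\omega\Lambda=0.\tag{6}$$
After redundant constraints are deleted, it equals [1, (20a)]
$$L^b=L^0+(\Gamma-L^0\Lambda)(\Lambda^HC_y^{-1}\Lambda)^{-1}\Lambda^HC_y^{-1},\qquad L^0=C_{x,y}C_y^{-1}.\tag{7}$$
In a standard model, $L_k^b$ is therefore a rational function of $\Sigma$.

### 3.2 Error maps

The *error map* $E$ of a matrix $L$ at time $k$ is defined by $E\tau(\bar z_k)=L\bar y_k-x_k$. Thus $L=E\iota$. Put
$$\mathcal D_k=\{\tau(\bar z_k):(\bar y_k;x_k)\in\operatorname{range}(\Lambda_k;\Gamma_k)\},$$
$$\mathcal X_k=\{\tau(\bar z_k):\bar y_k\in\operatorname{range}\Lambda_k\}.$$
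These spaces do not depend on the covariances. By consistency,
$$\mathcal X_k=\mathcal D_k\oplus\{[(a;0)]_k:a\in\mathbb C^{P_k}\}.$$
The error maps of feasible matrices are exactly the linear maps with
$$E\mathcal D_k=0,\qquad E[(a;0)]_k=-a.\tag{8}$$
Indeed, (8) is clearly necessary. It also forces $E\tau(\bar z_k)+x_k$ to vanish when $\bar y_k=0$, so this expression equals $L\bar y_k$ for some $L$, which is feasible.

**Lemma 1.** *In a standard model, the error map $E_k$ of $L_k^b$ satisfies*
$$\ker E_k=\mathcal D_k\oplus\Sigma\mathcal X_k^\perp.\tag{9}$$
*Write $u\in\mathcal U_k$ as $u=\chi+\Sigma\rho$, with $\chi\in\mathcal X_k$ and $\rho\in\mathcal X_k^\perp$. If $E_k\pi_{\{l\}}\ne0$ at $\Sigma$, and $E_ku$ stays constant when $\Sigma_l$ varies, then the block $\rho_l$ is zero.*

*Proof.* By (8), feasible error maps are prescribed on $\mathcal X_k$ and otherwise free. The minimizer of $E\Sigma E^H$ is thus the one that vanishes on the complement $\Sigma\mathcal X_k^\perp$. This gives (9).

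Let $\Theta$ be Hermitian and supported on block $l$. From $u=\chi+(\Sigma+t\Theta)\rho-t\Theta\rho$ we get
$$E_k(\Sigma+t\Theta)\,u=E_k(\Sigma)\,u-t\,E_k(\Sigma+t\Theta)\,\Theta\rho.$$
Constancy gives $E_k(\Sigma)\Theta\rho=0$ for all such $\Theta$. If $\rho_l\neq0$, the vectors $\Theta\rho$ span block $l$, a contradiction. ∎

## 4 Linearly constrained KF for LDSS models

We call (3) a family of *trajectory constraints* if
$$\Lambda_k=(\lambda_1;\dots;\lambda_k),\qquad \lambda_k\in\mathbb C^{N_k\times q},\qquad \Gamma_k\in\mathbb C^{P_k\times q}.\tag{10}$$
The filter must then respond to $q$ fixed test signals with $q$ prescribed outputs. The number $q$ may grow with $n$. Padded with zero columns, (4) is of this type: each of its test signals starts at some time and then follows the noise-free model.

Departures from the noise-free model are measured by the residuals
$$R_k=(R_k^x;R_k^y)=(\Gamma_k;\lambda_k)-A_k\Gamma_{k-1},\qquad\Gamma_0=0.$$
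Let $R$, $R_{\le k}$, $R_{>k}$ be the corresponding stacks. Consistency and the invertibility of $\tau$ give $\ker R_{\le k}=\ker\Lambda_k$. Choose $\Psi_k$ of full row rank with
$$\ker\Psi_k=\ker R_{\le k}+\ker R_{>k},$$
and let $\Psi_k^+$ be a right inverse. The number of rows of $\Psi_k$ is
$$\kappa_k=\operatorname{rank}R_{\le k}+\operatorname{rank}R_{>k}-\operatorname{rank}R,$$
the minimal trellis state dimension of $\operatorname{range}R$ [12].

Let the columns of $V_k$ be a basis of a complement of $\ker\Lambda_k$ in $\ker\Lambda_{k-1}$, with $\ker\Lambda_0=\mathbb C^q$. Put
$$\Delta_k=\lambda_kV_k,\qquad T_k=\Gamma_kV_k,\qquad\tilde T_k=(T_k;\Psi_kV_k).$$
The matrix $\Delta_k$ has full column rank and may be empty. Finally, put
$$\tilde F_k=\begin{bmatrix}F_{k-1}&R_k^x\Psi_{k-1}^+\\0&\Psi_k\Psi_{k-1}^+\end{bmatrix},\qquad \tilde H_k=[H_kF_{k-1}\ \ R_k^y\Psi_{k-1}^+],\qquad\tilde A_k=(\tilde F_k;\tilde H_k).$$
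With $\tilde x_k=(x_k;0)$ and $\tilde u_k=(u_k^x;0;u_k^y)$, we have $(\tilde x_k;y_k)=\tilde A_k\tilde x_{k-1}+\tilde u_k$.

**Theorem 1.** *For trajectory constraints and an admissible model, $L_k^b\bar y_k$ consists of the first $P_k$ entries of $s_k\in\mathbb C^{P_k+\kappa_k}$, where $s_0=0$, $\Pi_0=0$ and*
$$s_k=\tilde F_ks_{k-1}+\tilde K_k(y_k-\tilde H_ks_{k-1}),\tag{11}$$
$$\begin{bmatrix}\Pi_k^-&\Xi_k\\\Xi_k^H&S_k\end{bmatrix}=\tilde A_k\Pi_{k-1}\tilde A_k^H+C_{\tilde u_k}+\tilde A_kC_{\tilde x_{k-1},\tilde u_k}+C_{\tilde u_k,\tilde x_{k-1}}\tilde A_k^H,$$
$$D_k=\tilde T_k-\Xi_kS_k^{-1}\Delta_k,$$
$$\tilde K_k=\Xi_kS_k^{-1}+D_k(\Delta_k^HS_k^{-1}\Delta_k)^{-1}\Delta_k^HS_k^{-1},$$
$$\Pi_k=\Pi_k^--\Xi_kS_k^{-1}\Xi_k^H+D_k(\Delta_k^HS_k^{-1}\Delta_k)^{-1}D_k^H.$$

*Proof.* The range of $I-\Psi_{k-1}^+\Psi_{k-1}$ is
$$\ker\Psi_{k-1}=\operatorname{range}V_k+\ker\Lambda_k+\ker R_{>k-1}.$$
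The matrix $(R_k;\Psi_k)$ vanishes on the last two summands, and $R_kV_k=(T_k;\Delta_k)$. Hence, with $\tilde\Gamma_k=(\Gamma_k;\Psi_k)$, there is a matrix $G_k$ such that
$$\tilde\Gamma_k=\tilde F_k\tilde\Gamma_{k-1}+\tilde T_kG_k,\qquad \lambda_k=\tilde H_k\tilde\Gamma_{k-1}+\Delta_kG_k.\tag{12}$$
Since $\tilde\Gamma_{k-1}V_k=0$, we also have $G_kV_k=I$.

We prove by induction that $s_k=M_k\bar y_k$ is the best estimator of $\tilde x_k$ subject to $M_k\Lambda_k=\tilde\Gamma_k$, and that $e_k=\tilde x_k-s_k$ has covariance $\Pi_k$. As $\tilde A_1=0$, the step $k=1$ needs no hypothesis.

Feasibility follows from (12) and $\tilde K_k\Delta_k=\tilde T_k$. Let $\varepsilon_k=y_k-\tilde H_ks_{k-1}$. Then
$$(\tilde x_k-\tilde F_ks_{k-1};\varepsilon_k)=\tilde A_ke_{k-1}+\tilde u_k.$$
By admissibility, this vector has the block covariance in the statement, and $S_k>0$. Substituting $\tilde K_k$ gives $C_{e_k}=\Pi_k$.

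It remains to check (6). Let $\omega\Lambda_k=0$, and write $\omega\bar y_k=\omega'\bar y_{k-1}+\omega''\varepsilon_k$. By (12),
$$\omega'\Lambda_{k-1}+\omega''\Delta_kG_k=0.$$
Multiplying by $V_k$ gives $\omega''\Delta_k=0$, and then $\omega'\Lambda_{k-1}=0$. The error $e_k$ is linear in $e_{k-1}$ and $u_k$. Both are uncorrelated with $\omega'\bar y_{k-1}$, by induction and by admissibility respectively. Moreover,
$$C_{e_k,\varepsilon_k}=\Xi_k-\tilde K_kS_k=-D_k(\Delta_k^HS_k^{-1}\Delta_k)^{-1}\Delta_k^H,$$
so $e_k$ is uncorrelated with $\omega''\varepsilon_k$. This proves (6), and its first $P_k$ rows characterize $L_k^b$. ∎

For the family (4), each column of $R$ is supported at a single time. Then $\kappa_k=0$, and Theorem 1 is the LCKF of [1].

### 4.1 The general case

We now assume no relation between the constraints at different times. This covers, for instance, sliding windows and constraints that expire.

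Some past times may be irrelevant to the estimate at time $k$, and they must be removed first. Call $J\subset\{1,\dots,k\}$ *separating* if $\pi_J\mathcal D_k\subset\mathcal D_k$. Separating sets are closed under intersection. Let $J_k$ be the smallest one containing $k$, and define the *saturation*
$$\mathcal D_k^s=\mathcal D_k+\pi_{J_k^c}\,\mathcal U_k.$$

**Lemma 2.** *$E_k\pi_{\{l\}}$ vanishes for all standard models if and only if $l\notin J_k$.*

*Proof.* The map $E_k\pi_{J_k}$ satisfies (8). Since $\Sigma$ is block diagonal, its MSE is at most that of $E_k$. By uniqueness it equals $E_k$.

Conversely, let $J$ be the set of $l$ for which $E_k\pi_{\{l\}}$ is not identically zero. Then $k\in J$ by (8). By rationality, we can fix $\Sigma$ at which all these blocks are nonzero.

If $u$ is supported outside $J$, then $E_ku$ is identically zero. By Lemma 1, $\rho$ and hence $\chi=u-\Sigma\rho$ are supported outside $J$. So the projector $u\mapsto\chi$ preserves $\pi_{J^c}\mathcal U_k$. This projector and $\pi_J$ are both self-adjoint for the inner product defined by $\Sigma^{-1}$, so they commute. Thus $\pi_J\mathcal X_k\subset\mathcal X_k$.

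For $d\in\mathcal D_k$ we have $E_k\pi_Jd=E_kd=0$, so $\pi_Jd\in\mathcal X_k\cap\ker E_k=\mathcal D_k$. Therefore $J$ is separating, and $J\supset J_k$. ∎

In particular $E_k$ vanishes on $\mathcal D_k^s$. Replacing $\mathcal D_k$ by $\mathcal D_k^s$ thus adds constraints of the form (3) that the optimum already satisfies. It leaves $E_k$ unchanged in every standard model.

**Lemma 3.** *Let $0\le j<k$ and fix $\Sigma_1,\dots,\Sigma_j$. If*
$$u\in\mathcal D_k^s+\Sigma\big(\mathcal U_j\cap(\mathcal D_k^s)^\perp\big),\tag{13}$$
*then $E_ku=0$ for all $\Sigma_{j+1},\dots,\Sigma_k$. The converse holds for almost every $\Sigma_1,\dots,\Sigma_j$. In particular, for $j=0$, we have $\bigcap_\Sigma\ker E_k=\mathcal D_k^s$.*

*Proof.* We may assume $\mathcal D_k=\mathcal D_k^s$. As $j<k$, a vector of $\mathcal U_j$ orthogonal to $\mathcal D_k$ is orthogonal to $\mathcal X_k$. So (9) gives the first claim.

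By Lemma 2, rationality and Fubini's theorem, almost every past has a continuation at which $E_k\pi_{\{l\}}\ne0$ for all $l\in J_k$. At that point, use (9) to write $u=d+\Sigma\rho$, with $d\in\mathcal D_k$ and $\rho\in\mathcal X_k^\perp$. Saturation gives $\rho_l=0$ for $l\notin J_k$. Lemma 1 gives $\rho_l=0$ for $l\in J_k$ with $l>j$. Hence $\rho\in\mathcal U_j$, which is (13). ∎

Fix $1\le j<n$. For $k>j$, let the columns of $B_k$ and $B_k^0$ be bases of $\pi_{\le j}\mathcal D_k^s$ and of $\mathcal U_j\cap\mathcal D_k^s$, both viewed in $\mathcal U_j$. Define
$$\Omega_j=\begin{bmatrix}B_{j+1}^H\Sigma^{-1}\iota&B_{j+1}^H\Sigma^{-1}B_{j+1}^0&&0\\\vdots&&\ddots&\\B_n^H\Sigma^{-1}\iota&0&&B_n^H\Sigma^{-1}B_n^0\end{bmatrix},$$
$$\mu_j=\max_{\Sigma_1,\dots,\Sigma_j}\operatorname{rank}\Omega_j-\sum_{k>j}\operatorname{rank}B_k^0,\tag{14}$$
and set $\mu_n=0$. The maximum is attained almost everywhere, so one rank evaluation at a generic point gives $\mu_j$.

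**Theorem 2.** *Let (3) be any consistent family.*

*(a) There is an online linear filter of orders $\mu_1,\dots,\mu_n$ that computes the LCLLMSF in every admissible model.*

*(b) Every online recursive filter, linear or not, that computes the LCLLMSF in all standard models has $r_j\ge\mu_j$ for every $j$.*

The proof uses the classical identification of states with classes of pasts having the same effect on the future [14]. Lemma 3 is what makes these classes explicit.

*Proof.* Given $\Sigma_1,\dots,\Sigma_j$, let $\mathcal N_j$ be the space of $\bar y_j$ such that $\iota\bar y_j$ satisfies (13) for all $k>j$. This means that there are vectors $c_k$ with
$$B_k^H\Sigma^{-1}(\iota\bar y_j+B_k^0c_k)=0,\qquad k>j.$$
The $c_k$ are unique, because $\operatorname{range}B_k^0\subset\operatorname{range}B_k$. Thus $\dim\mathcal N_j=\dim\ker\Omega_j$. It follows that $\operatorname{codim}\mathcal N_j\le\mu_j$, with equality almost everywhere.

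(b) Fix a past for which this equality holds, together with the converse in Lemma 3 for all $k>j$. Suppose that two records $\bar y_j,\bar y_j'$ produce the same $s_j$. Followed by zero measurements, they produce the same later estimates, whatever the later covariances. Lemma 3 gives $\bar y_j-\bar y_j'\in\mathcal N_j$. So the continuous map $\bar y_j\mapsto s_j$ is injective on a subspace of dimension $\mu_j$. By invariance of domain, there is no continuous injection of $\mathbb R^a$ into $\mathbb R^b$ when $b<a$. Hence $r_j\ge\mu_j$.

(a) Given an admissible model, let $\mathcal N_j^*$ be the space of $\bar y_j$ such that $L_k^b(\bar y_j;0)=0$ for all $k>j$ and all admissible models with the same $C_{\bar u_j}$. We claim that $\operatorname{codim}\mathcal N_j^*\le\mu_j$.

Finitely many pairs of a model and a time suffice to define $\mathcal N_j^*$. For each such model we use its innovations representation [15]. Let $x_k'$ be the unconstrained filter estimate, and put
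$$u_k'=(x_k';y_k)-A_kx_{k-1}'.$$
The vector $u_k'$ is linear in $\bar y_k$ and, by admissibility, uncorrelated with $\bar y_{k-1}$. So the $u_k'$ are mutually uncorrelated. Also $C_{x_k',\bar y_k}=C_{x_k,\bar y_k}$. By (7), the LCLLMSF of the standard model $\Sigma_k=C_{u_k'}+\epsilon I$ tends to that of the original model as $\epsilon\to0$.

These standard models agree up to time $j$. Their stacked maps $\bar y_j\mapsto L_k^b(\bar y_j;0)$ vanish on a common space $\mathcal N_j$, and so have rank at most $\mu_j$. This bound passes to the limit, which proves the claim.

Choose a matrix $M_j$ with $\mu_j$ rows and kernel $\mathcal N_j^*$, and set $s_j=M_j\bar y_j$. If $\bar y_{j-1}\in\mathcal N_{j-1}^*$, then $(\bar y_{j-1};0)\in\mathcal N_j^*\cap\ker L_j^b$. Hence $s_j$ and $L_j^b\bar y_j$ are linear functions of $(s_{j-1},y_j)$, with coefficients determined by $C_{\bar u_j}$. ∎

### 4.2 Constraints compatible with the predictor/corrector format

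For any consistent family, let the columns of $(T_k;\Delta_k)$ be a basis of $\{b:[b]_k\in\mathcal D_k\}$. These are the constraints that bear on the coefficient of $y_k$ alone. For trajectory constraints, this agrees with the earlier definition up to a change of basis. Call the family (4) built from these matrices the *associated gain family*.

**Theorem 3.** *For any consistent family (3), the following are equivalent.*

1. *The LCLLMSF has the format (2) for all $k$, on a nonempty open set of standard models.*
2. *In every standard model, it equals the LCKF of the associated gain family.*
3. *The family and its associated gain family have the same saturation $\mathcal D_k^s$ for every $k$.*

*Proof.* The saturation determines the optimal filter, and by Lemma 3 it is determined by that filter. So 2 and 3 are equivalent. Clearly 2 implies 1.

Assume 1. The gain $K_k$ is the last block of $L_k^b$, so (2) is a rational identity in $\Sigma$ and holds in all standard models. Also $K_k\Delta_k=T_k$.

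Fix $\Sigma_1,\dots,\Sigma_{k-1}$. Take a column $(\phi;\psi)$ of $\Lambda_k$, with last block $\psi$, and the corresponding column $\gamma$ of $\Gamma_k$. Put
$$\xi=F_{k-1}L_{k-1}^b\phi,\qquad b=(\gamma-\xi;\ \psi-H_k\xi),$$
with $\xi=0$ if $k=1$. By (2) and (3), $E_k[b]_k=K_kb^y-b^x=0$ for every $\Sigma_k$. Write $[b]_k=d+\Sigma\rho$ as in (9). Since $E_k\pi_{\{k\}}\ne0$, Lemma 1 gives $\rho_k=0$. Then $\rho^H\Sigma\rho=\rho^H[b]_k=0$, so $b\in\operatorname{range}(T_k;\Delta_k)$.

Consequently, every gain $K$ with $K\Delta_k=T_k$, used in step $k$ of (2), gives a feasible estimate. So $K_k$ is the unique minimizer of the MSE among these gains. This is the problem that defines the LCKF gain [1, (29)], and 2 follows by induction on $k$. ∎

Saturation cannot be omitted. Take a scalar model with $F_1=H_1=H_2=1$. Impose $L_1=0$, and at time 2 impose only that $y_2$ has coefficient 1. The optimum $\hat x_2=y_2$ has the format (2), although (4) would also constrain the coefficient of $y_1$.

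## 5 Minimum order under trajectory constraints

For trajectory constraints, the definitions give
$$\pi_{\le j}\mathcal D_k=\pi_{\le j}\mathcal X_k=\mathcal X_j,\qquad k>j.\tag{15}$$
This allows the covariances to be eliminated from (14). Put
$$\mathcal Z_j=\mathcal U_j\cap\bigcap_{k>j}\mathcal D_k\subset\mathcal X_j,\qquad \mathcal B_j=\mathcal Z_j+\{\iota\bar y_j\}\subset\mathcal U_j,$$
where $\bar y_j$ ranges over all records.

**Theorem 4.** *For trajectory constraints and $1\le j<n$,*
$$\mu_j=\min_{J\subset\{1,\dots,j\}}\big\{\dim\pi_J\mathcal X_j+\dim\pi_{J^c}\mathcal B_j\big\}-\dim\mathcal Z_j,\tag{16}$$
*and $|\mu_j-\kappa_j|\le P_j$.*

*Moreover, there are constants $c,c'>0$, depending only on the system matrices and the constraints, with the following property. For every feasible online linear filter with $r_j<\mu_j$ and every $\epsilon\in(0,1]$, there are a standard model with $\epsilon I\le\Sigma\le2I$ and a time $k>j$ such that*
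$$\operatorname{MSE}(L_k)\ge c,\qquad \operatorname{MSE}(L_k^b)\le c'\epsilon.\tag{17}$$

### 5.1 Nearly singular noise

Let $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_k$ be a complement of $\mathcal X_k$ in $\mathcal U_k$. By (8), exactly one feasible error map $E_k^{\mathcal W}$ vanishes on $\mathcal W$. Put $L_k^{\mathcal W}=E_k^{\mathcal W}\iota$.

Let $O$ be the orthogonal projector onto $\mathcal W$, and $Q$ the projector onto $\mathcal W$ along $\mathcal X_k$. Because $\mathcal W$ is a product, $\Sigma=O+\epsilon I$ defines a standard model. Any feasible error map satisfies $E-E_k^{\mathcal W}=EOQ$, and its MSE is at least $\|EO\|_F^2$. Hence, for every feasible $L$,
$$\|L-L_k^{\mathcal W}\|_F^2\le\|Q\|^2\operatorname{MSE}(L),\qquad \operatorname{MSE}(L_k^b)\le\epsilon\|E_k^{\mathcal W}\|_F^2.\tag{18}$$

A product complement of $\mathcal X_{k-1}$ can be extended by one step as follows. Choose any $K_k$ with $K_k\Delta_k=T_k$, and let $\mathcal W_k$ be a complement of $\operatorname{range}(T_k;\Delta_k)$ in the graph $\{(K_kt;t)\}$. The elements of $\mathcal X_k$ supported on block $k$ form $\mathbb C^{P_k}\times\operatorname{range}\Delta_k$, and $\mathcal W_k$ complements this space. By (15), the extended product complements $\mathcal X_k$. Since $E_k^{\mathcal W}$ vanishes on the graph, (8) gives
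$$E_k^{\mathcal W}[b]_k=K_kb^y-b^x.\tag{19}$$

### 5.2 Proof of Theorem 4

Denote the right side of (16) by $\nu$.

*Step 1: $\mu_j\le\nu$.* Let $p$ be the projector onto $\mathcal X_j$ along $\Sigma\mathcal X_j^\perp$. Let $X$ and $B$ be basis matrices of $\mathcal X_j$ and $\mathcal B_j$. For every $J$,
$$X^H\Sigma^{-1}B=X^H\pi_J\Sigma^{-1}B+X^H\Sigma^{-1}\pi_{J^c}B.$$
The left side has rank $\dim p\mathcal B_j$. Therefore the map $\bar y_j\mapsto p\iota\bar y_j$ modulo $\mathcal Z_j$ has rank
$$\dim p\mathcal B_j-\dim\mathcal Z_j\le\nu.\tag{20}$$
If $p\iota\bar y_j\in\mathcal Z_j$, then (9) and (15) give $E_k\iota\bar y_j=0$ for all $k>j$ and all later covariances. For almost every past, Lemma 3 places such records in $\mathcal N_j$, which has codimension $\mu_j$. Hence $\mu_j\le\nu$.

*Step 2: a singular past that excites $\nu$ directions.* We use Edmonds' matroid intersection theorem [16], whose application to generic ranks is classical [17]. It states that, for two matroids on a finite set $\Phi$, the largest common independent set has size
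$$\min_{\Phi'\subset\Phi}\{\operatorname{rk}_1(\Phi')+\operatorname{rk}_2(\Phi\setminus\Phi')\}.$$
Let $m_l=P_l+N_l$. On each block $l\le j$, choose $2m_l-1$ linear functionals, any $m_l$ of which are independent. Let $\Phi$ be their union. The two matroids are given by linear independence of the restrictions to $\mathcal X_j$ and to $\mathcal B_j$.

Given $\Phi'$, let $J$ be the set of blocks on which it has at least $m_l$ elements. On every other block, $\Phi\setminus\Phi'$ has at least $m_l$ elements. So
$$\operatorname{rk}_1(\Phi')\ge\dim\pi_J\mathcal X_j,\qquad\operatorname{rk}_2(\Phi\setminus\Phi')\ge\dim\pi_{J^c}\mathcal B_j.$$
There is thus a common independent set of size at least $\nu+\dim\mathcal Z_j$. Extend it to a basis of the first matroid. The common kernel $\mathcal W^-$ of that basis is a product complement of $\mathcal X_j$.

Let $p_0$ be the projector onto $\mathcal X_j$ along $\mathcal W^-$. The dimension of $p_0\mathcal B_j$ is the rank of the chosen basis in the second matroid, so it is at least $\nu+\dim\mathcal Z_j$. Hence $\bar y_j\mapsto p_0\iota\bar y_j$ modulo $\mathcal Z_j$ has rank at least $\nu$.

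*Step 3: each direction is detected by some future.* Suppose that $\chi=p_0\iota\bar y_j\notin\mathcal Z_j$. Let $k>j$ be the first time with $\chi\notin\mathcal D_k$. Then $\chi\in\mathcal X_{k-1}$. By (15), $\chi=d+[b]_k$, with $d\in\mathcal D_k$ and $b\notin\operatorname{range}(T_k;\Delta_k)$. For any extension $\mathcal W$ of $\mathcal W^-$ as in Section 5.1, (19) gives
$$L_k^{\mathcal W}(\bar y_j;0)=E_k^{\mathcal W}\chi=K_kb^y-b^x.$$
If $b^y\in\operatorname{range}\Delta_k$, this is nonzero for every allowed $K_k$. Otherwise $K_kb^y$ can be chosen freely, so it is nonzero for some allowed $K_k$.

We can therefore select finitely many extensions $\mathcal W^{(i)}$ and times $k_i$ such that the stack of the maps $\bar y_j\mapsto L_{k_i}^{\mathcal W^{(i)}}(\bar y_j;0)$ has rank at least $\nu$. We may assume $\nu\ge1$. Let $\sigma>0$ be the $\nu$-th singular value of this stack.

*Step 4: the MSE bound.* For a given $\epsilon$, the standard models attached to the $\mathcal W^{(i)}$ agree up to time $j$. Consider a feasible online linear filter with $r_j<\nu$, and let $L_k^{(i)}$ be its matrices in these models. Its corresponding stack factors through the single map $\bar y_j\mapsto s_j$, so it has rank less than $\nu$. Hence
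$$\sum_i\big\|L_{k_i}^{(i)}-L_{k_i}^{\mathcal W^{(i)}}\big\|_F^2\ge\sigma^2.$$
By (18), the bounds (17) hold for at least one $i$, with constants independent of $\epsilon$ and of the filter. The optimal filter of Theorem 2(a) cannot satisfy (17) when $\epsilon<c/c'$. Thus $\mu_j\ge\nu$, which proves (16) and (17).

*Step 5: comparison with $\kappa_j$.* Theorems 1 and 2(b) give $\mu_j\le P_j+\kappa_j$.

For the other bound, suppose that $\Gamma_j\beta=0$ and $\iota\Lambda_j\beta\in\mathcal Z_j$. Membership in $\mathcal D_n$ gives $\beta'$ with $\Lambda_n\beta'=(\Lambda_j\beta;0)$. Consistency gives $\Gamma_j\beta'=0$. Together with membership in $\mathcal D_k$, it also gives $\Gamma_k\beta'=0$ for $k>j$. Hence $R_{>j}\beta'=0$ and $R_{\le j}(\beta-\beta')=0$, so $\Psi_j\beta=0$.

The projector $p$ fixes every vector $\iota\Lambda_j\beta$. So the rank in (20) is at least $\dim\Psi_j(\ker\Gamma_j)\ge\kappa_j-P_j$, and $\mu_j=\nu\ge\kappa_j-P_j$. ∎

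### 5.3 Covariances known in advance

For persistent test signals, the online requirement can be dropped.

**Theorem 5.** *Consider trajectory constraints with $q$ columns. Let $P_k=P$, and let $F_k$ be invertible for $k\ge1$. Suppose that every stack of $m$ consecutive residuals $R_k$ has rank $q$, and that*
$$m+P\le j\le n-1-qm.$$
*Then $\mu_j=P+q$. For almost every standard model, any recursive filter that computes the LCLLMSF has $r_j\ge P+q$, even if it uses all the covariances. The bound (17) holds for all feasible linear filters with $r_j<P+q$, online or not.*

*Proof.* Build $\mathcal W$ from time 1 as in Section 5.1. Since $\ker\Lambda_m=0$, for $k>m$ the gain $K_k$ is unrestricted and $\mathcal W_k$ is its graph.

Consider the trajectories with $\bar u_n\in R\beta+\mathcal W$, for $\beta\in\mathbb C^q$. On them $L_k^{\mathcal W}\bar y_k=x_k$, because $R_{\le k}\beta\in\mathcal D_k$. Any such trajectory up to time $j$ can be continued with $y_k=0$ for $k>j$, and then
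$$x_k=[I\ \ {-K_k}](A_kx_{k-1}+R_k\beta),\qquad k>j.\tag{21}$$

For $m<l\le m+P$, choose the first column of $K_l$ so that $F_{j-1}\cdots F_l$ maps it to the $(l-m)$-th coordinate vector. Every pair $(x_j,\beta)\in\mathbb C^{P+q}$ is then attained.

Take $K_{j+1}=0$, and divide the times $j+2,\dots,j+1+qm$ into $q$ windows of length $m$. For any $\beta\ne0$, each window contains a time $k$ with $R_k\beta\ne0$, and $K_k$ can be chosen so that $[I\ \ {-K_k}]R_k\beta\neq0$. Each window can thus lower the dimension of the common kernel of the matrices $[I\ \ {-K_k}]R_k$, until this kernel is zero. With these choices, if all the $x_k$ in (21) vanish, then $\beta=0$, and then $F_jx_j=0$. So $(x_j,\beta)\mapsto(x_k)_{k>j}$ is injective.

It follows that $\bar y_j\mapsto(L_k^{\mathcal W}(\bar y_j;0))_{k>j}$ has rank at least $P+q$. Step 4 now applies with a single model, so it needs no online assumption. This gives (17).

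By (18), $L_k^b\to L_k^{\mathcal W}$ as $\epsilon\to0$. The same stack built from $L_k^b$ therefore has rank at least $P+q$ for some standard model, and by rationality for almost all. The injectivity argument of Theorem 2(b) gives $r_j\ge P+q$. In particular $\mu_j\ge P+q$, while $\mu_j\le P+\kappa_j\le P+q$. ∎

## 6 An illustrative example

Let a scalar random walk be observed by two sensors, so that $F_k=1$ for $k\ge1$ and $H_k=(1;1)$. The filter must reject an unknown constant offset in the first sensor. This is the trajectory constraint $\lambda_k=(1;0)$, $\Gamma_k=0$, for which $R_k=(0;1;0)$. Theorem 5 applies with $P=q=m=1$, and gives $\mu_j=2$ for $2\le j\le n-2$.

Take uncorrelated noises, with variance $\epsilon$ for the first sensor and variance 1 for the second sensor and the state noise. By induction on $k$, a feasible filter of the format (2) must have gains $K_k=[0\ \ g_k]$. Its MSE is therefore at least
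$$|1-g_k|^2+|g_k|^2\ge\tfrac12.$$
On the other hand, for $k\ge2$ the estimate
$$y_k^{(1)}-\frac1{k-1}\sum_{l<k}\big(y_l^{(1)}-y_l^{(2)}\big)$$
is feasible. Hence the two-state recursion (11) has MSE at most $\epsilon+(1+\epsilon)/(k-1)$.

Here (11) is the familiar bias-augmented filter [9,10]. Theorem 5 shows in addition that no feasible one-state linear filter, of any format, stays within a constant factor of it over all standard models.

## 7 Conclusion

We extended the LCKF from the family (4) to all consistent constraints (3), and found the minimum order of an online recursion at every time. For trajectory constraints, this order has a covariance-free formula, and feasible online linear filters of lower order lose an unbounded factor in MSE. Two questions are not settled here: a covariance-free formula beyond trajectory constraints, and the minimum order with all covariances known in advance, outside the setting of Theorem 5.
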